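# Extended Persistence Separates Matrix Reweighting from Channel-wise Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Persistence enhanced graph networks reweight each message channel by channel, although a full matrix could be used instead. We ask whether persistent homology can tell the two choices apart. Letting each edge carry only the range of its matrix gives an extended persistence diagram. We count the points of this diagram that do not simply repeat the filter values at the ends of an edge. For $n$ nodes, $F$ channels and diagonal matrices, the largest possible count is $Fn(\log_2 n-\frac12\log_2\log_2 n)+O(Fn)$. For general, possibly singular, matrices it can be polynomially larger. It is $\Omega(Fn^{6/5})$ when $F\ge n^4$, and $\Omega(nF^{2-\varepsilon})$ with rank-one matrices when $F$ is a small enough power of $n$. It is always $O(Fn^{3/2})$, and the exact exponent remains open. The constructions come from two-server private information retrieval. For either kind of reweighting, with filter values in $[0,1]$, the diagram stays within 1-Wasserstein distance $2Fn$ of the list of edges.

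## 1 INTRODUCTION

Loops give information several routes through a graph, which makes them useful structural features for graph learning. The Persistence Enhanced Graph Network (PEGN) of Zhao et al. (2020) is built on this idea. It filters the neighborhood of each node by a distance function and records the loops in an extended persistence diagram. The diagram is then used to reweight messages.

A message in PEGN has $F$ channels and is multiplied by a diagonal matrix. Zhao et al. (2020, Section 3.3) note that an arbitrary $F\times F$ matrix could take its place, but doubt the value of extra parameters that lack a mathematical meaning. Their view of loops suggests where to look for such a meaning. A reweighting decides which signals can cross each edge, and hence which signals can travel around loops. So the reweighted graph has a persistence diagram of its own. *Can matrices make this diagram more complex than channel-wise weights can?*

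The number of points is a poor measure of complexity. A clique has quadratically many, but each one just repeats the filter values at the two ends of an edge. We therefore subtract the list of edges from the diagram, and call the number of remaining points the *excess*. It counts the loops whose birth and death cannot be read off an edge.

We prove three results about filter functions on $n$ nodes. Logarithms are to base 2.

- For diagonal matrices, the maximum excess per node and channel is $\log n-\frac12\log\log n+O(1)$, whatever the number of channels. The case $F=1$ is the ordinary extended persistence diagram.
- For general matrices and large $n$, the same quantity lies between $c\min\{n^{1/5},F^{1/20}\}$ and $3\lceil\sqrt n\rceil$. Rank-one matrices achieve $\Omega(F^{1-\varepsilon})$ when $F$ is a small enough power of $n$. So the two kinds of reweighting are polynomially separated whenever $F\ge n^{\Omega(1)}$.
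- For any matrices and filter values in $[0,1]$, the diagram is within 1-Wasserstein distance $2Fn$ of the list of edges. A large excess therefore does not cause a comparably large change in the persistence image.

These are worst-case statements. The separation needs singular matrices, and we make no claim about which matrices training will find.

**Related Work.** Extended persistence is due to Cohen-Steiner et al. (2009), following Agarwal et al. (2006). Yan et al. (2022) predict the diagram of a graph edge by edge. Yan et al. (2025) recover edge counts from local diagrams and compare these diagrams with Weisfeiler–Leman tests. Luo et al. (2024) compute minimal presentations by removing edges that do not affect zero-dimensional persistence. Our critical ranks are a multi-channel analogue of the edges that cannot be deleted.

The homology we use is the standard one for cellular cosheaves (Curry, 2014), applied to matrix-weighted graphs (Hansen, 2021). Such coefficients appear in sheaf networks (Hansen and Gebhart, 2020; Bodnar et al., 2022) and in persistence (Russold, 2022). We know of no earlier comparison of diagonal and general matrices through their diagrams.

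Our matrix construction adapts the polynomial method for private information retrieval and simultaneous messages (Chor et al., 1998; Babai et al., 2003). Specifically, it dualizes the derivative-based decoding of Woodruff and Yekhanin (2007) and Kopparty et al. (2014), using the duality between derivatives and powers of linear forms (Emsalem and Iarrobino, 1995). The upper bound parallels the square-root bounds of Pudlák et al. (1997), Babai et al. (2003) and Katz and Trevisan (2000).

The diagonal case is an extremal problem for ordered graphs. Other families of ordered cycles are treated by Pach and Tardos (2006) and Győri et al. (2018). We use a logarithmic potential in the style of Ginat et al. (1989). The matching construction combines power-of-two patterns familiar from forbidden submatrices (see Tardos, 2005) with a Fibonacci-type recurrence, as in one-way gossip (Even and Monien, 1989).

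**Outline.** Section 2 defines the diagrams and states the results. Sections 3 and 4 treat general and diagonal matrices. Section 5 proves the Wasserstein bound. The extremal graph estimate used in Section 4 is proved in the Supplement.

## 2 PERSISTENT HOMOLOGY OF A REWEIGHTED GRAPH

**Graph Setting.** Let $G=(V,E)$ be a simple graph with $n$ nodes and a filter function $f:V\to\mathbb R$. A *reweighting* assigns a matrix $\tau_e\in\mathbb R^{F\times F}$ to each edge. It is *channel-wise* if every $\tau_e$ is diagonal. Only the ranges will matter, and we write
$$R_e=\operatorname{range}\tau_e,\qquad \rho_e=\dim R_e .$$
For a non-edge, set $R_e=0$. Any choice of subspaces is realized by orthogonal projections. The channel-wise class includes the positive softmax weights of PEGN, as well as their limits in which channels are switched off.

Number the nodes $1,\dots,n$ so that $f$ is nondecreasing, and write edges as $ab$ with $a<b$. A *chain* $z$ assigns a vector $z_e\in R_e$ to each edge. Its boundary at a node $v$ is
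$$(\partial z)_v=\sum_{a<v}z_{av}-\sum_{b>v}z_{vb}\in\mathbb R^F .$$
A *cycle* is a chain with $\partial z=0$. The *window* $G[s,t]$ is the subgraph induced by the nodes with $s\le f\le t$. Let $Z$ be the space of all cycles, and $Z[s,t]$ the space of cycles supported on $G[s,t]$.

**Diagrams.** The sublevel spaces $Z[-\infty,t]$ and the superlevel spaces $Z[s,\infty]$ form two flags in $Z$. Any two flags have a common adapted basis. For each basis vector, record the smallest interval $[s,t]$ whose window supports it. The resulting multiset $\mathrm{Dg}$ satisfies
$$\#\{\text{points of }\mathrm{Dg}\text{ contained in }[s,t]\}=\dim Z[s,t]. \tag{1}$$
This identity determines $\mathrm{Dg}$, so the choice of basis is immaterial.

When $F=1$ and all $\tau_e\ne0$, this is the 1-dimensional extended persistence diagram used by PEGN, with $[s,t]$ plotted as $(t,s)$. When all matrices are invertible, it is $F$ copies of that diagram.

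**Definition 1.** *The edge diagram $\mathrm{Ed}$ contains $\rho_{ab}$ copies of $[f(a),f(b)]$ for each edge $ab$. The excess is the size of the multiset difference $\mathrm{Dg}\setminus\mathrm{Ed}$. Its maximum over all graphs with $n$ nodes, all filter functions and all reweightings with $F$ channels is $X_{\rm mat}(n,F)$. Its maximum over channel-wise reweightings is $X_{\rm diag}(n,F)$.*

For example, take $F=1$, $\tau_e=1$ and $f(a)=a$. The clique has one point $[a,b]$ for each pair with $b-a\ge2$, so its excess is 0. The four-cycle $1,2,4,3$ has the single point $[1,4]$, which is not an edge, so its excess is 1.

**Metrics for Diagrams.** We write $W_1$ for the 1-Wasserstein distance with the $\ell_1$ norm on the plane, where points may be matched to the diagonal. Upper bounds for this norm also hold for every $\ell_p$ norm.

### 2.1 Main Results

**Theorem 1.** *For all $n\ge2$ and $F\ge1$,*
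$$X_{\rm diag}(n,F)=Fn\Big(\log n-\tfrac12\log\log n\Big)+O(Fn),$$
*with an absolute implied constant. The lower bound holds with identity matrices.*

**Theorem 2.** *General matrices satisfy the following bounds.*

*(i) There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $F\ge1$,*
$$X_{\rm mat}(n,F)\ge c\,Fn\min\{n^{1/5},F^{1/20}\}.$$

*(ii) For each $\varepsilon\in(0,1)$ there are $c_\varepsilon,\delta,F_0>0$ such that, whenever $F_0\le F\le n^\delta$, rank-one matrices achieve excess at least $c_\varepsilon nF^{2-\varepsilon}$.*

*(iii) For all $n$ and $F$, we have $X_{\rm mat}(n,F)\le3Fn\lceil\sqrt n\rceil$.*

**Theorem 3.** *For every graph, filter function and reweighting,*
$$W_1(\mathrm{Dg},\mathrm{Ed})\le2Fn(\max f-\min f).$$
*For the ordinary diagram and any maximal spanning forest $T$ of $G$,*
$$W_1(\mathrm{Dg},\mathrm{Ed})\le2\sum_{ab\in T}|f(b)-f(a)|.$$

The lower bounds also occur for the filter functions that PEGN uses. Take an example on nodes $1,\dots,n-1$ with distinct filter values, and give its edges length 1. Add a root, joined to each node $a$ by an edge of length $1+a/n$. The new graph is the 1-hop neighborhood of the root, and geodesic distance from the root induces the original order. Windows avoiding the root are unchanged, so the excess does not decrease.

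### 2.2 Critical Ranks

Both diagrams for $f$ are images of the diagrams for the filter $a\mapsto a$, under the map $[a,b]\mapsto[f(a),f(b)]$. Merging points cannot increase the excess. We may therefore assume $f(a)=a$ when proving Theorems 1 and 2.

By (1), the multiplicity of $[a,b]$ in $\mathrm{Dg}$ is
$$m_{ab}=\dim\frac{Z[a,b]}{Z[a+1,b]+Z[a,b-1]}. \tag{2}$$
Rank–nullity gives $\sum\rho_{ab}-\sum m_{ab}=\operatorname{rank}\partial\le Fn$. Thus the excess is
$$\sum_{a<b}(m_{ab}-\rho_{ab})_+=\sum_{a<b}(\rho_{ab}-m_{ab})_+-\operatorname{rank}\partial. \tag{3}$$

**Definition 2.** *The critical rank of an edge $ab$ is*
$$c_{ab}=\rho_{ab}-\dim\{z_{ab}:z\in Z[a,b]\}.$$
*The edge is fully critical if $c_{ab}=\rho_{ab}$, that is, if no cycle in its own window uses it.*

Informally, $c_{ab}$ counts the dimensions of the message on $ab$ that cannot be rerouted through the nodes between $a$ and $b$.

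**Lemma 1.** *The excess is at most $\sum_e c_e$. If every edge is fully critical, then some spanning subgraph, with the same matrices, has excess at least $\frac14\sum_e\rho_e-\frac12Fn$.*

*Proof.* The map $z\mapsto z_{ab}$ vanishes on the denominator of (2). Hence $m_{ab}\ge\rho_{ab}-c_{ab}$, and (3) gives the first claim.

For the second, examine the edges in nondecreasing order of $b-a$. When $ab$ is examined, every other edge of its window has been kept or deleted. No cycle in the window uses $ab$, so the final value of $m_{ab}$ is already determined, whether or not $ab$ is kept. Keep it exactly when $m_{ab}\le\rho_{ab}/2$.

Let $\rho'_{ab}$ denote the ranks in the resulting subgraph. Each original edge satisfies $|m_{ab}-\rho'_{ab}|\ge\rho_{ab}/2$. By (3), $\sum|m_{ab}-\rho'_{ab}|$ is at most twice the excess plus $Fn$. ∎

## 3 MATRIX REWEIGHTING

By Lemma 1, the lower bounds require many fully critical edges and few channels. We will associate a space of polynomials with each edge. Parallel edges share their space, but never lie in one another's windows. Different directions receive independent spaces. The binomial theorem lets the two endpoints of an edge generate its space using few channels.

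### 3.1 Critical Edges from Powers of Linear Forms

Let $\mathcal P_j$ be the space of real polynomials of degree at most $j$ in $y=(y_1,\dots,y_h)$. Its dimension is $\binom{j+h}{h}$. For integers $j\ge0$, $k\ge1$ and a vector $u\in\mathbb Z^h$, put
$$M_u=(1+u\cdot y)^{2k}\,\mathcal P_j .$$

**Lemma 2.** *Let $S,U\subset\mathbb Z^h$ be finite, and suppose that the sum $\sum_{u\in U}M_u$ is direct. Take two copies $A,B$ of $S$, each ordered lexicographically, with $A$ before $B$. Join $a\in A$ to $b\in B$ when $b-a\in U$. This graph has a reweighting with $2\dim\mathcal P_{j+k}$ channels in which every edge is fully critical and has rank $\dim\mathcal P_j$.*

*Proof.* Put $\ell_a=a\cdot y$ for $a\in A$, and $\ell_b=1+b\cdot y$ for $b\in B$. Each term in the binomial expansion of $(\ell_b-\ell_a)^{2k}$ has a factor $\ell_a^k$ or a factor $\ell_b^k$. So there are $P_{ab},Q_{ab}\in\mathcal P_k$ with
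$$\ell_a^kP_{ab}+\ell_b^kQ_{ab}=(1+(b-a)\cdot y)^{2k}. \tag{4}$$
Identify the channel space with $\mathcal P_{j+k}\oplus\mathcal P_{j+k}$, and define
$$R_{ab}=\{(gP_{ab},gQ_{ab}):g\in\mathcal P_j\}.$$
The right side of (4) is nonzero, so this parametrization is injective and $\rho_{ab}=\dim\mathcal P_j$.

Let $z$ be a cycle, with $z_{ab}=(g_{ab}P_{ab},g_{ab}Q_{ab})$. The first component of the boundary at $a\in A$ gives $\sum_b g_{ab}P_{ab}=0$. The second component at $b\in B$ gives $\sum_a g_{ab}Q_{ab}=0$. Multiply these equations by $\ell_a^k$ and $\ell_b^k$ respectively, and add them all. By (4),
$$\sum_{u\in U}(1+u\cdot y)^{2k}\sum_{b-a=u}g_{ab}=0 .$$
Since the sum of the $M_u$ is direct,
$$\sum_{b-a=u}g_{ab}=0\qquad\text{for every }u\in U. \tag{5}$$

Now suppose that $z$ is supported on the window of an edge $ab$. Every edge $a'b'$ of this window has $a'\ge a$ and $b'\le b$. Lexicographic order is invariant under translation, so $b'-a'=b-a$ forces $a'=a$ and $b'=b$. For $u=b-a$, equation (5) therefore reads $g_{ab}=0$. ∎

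The next lemma supplies many directions with independent spaces.

**Lemma 3.** *If $k=j+h$, then the sum of the spaces $M_u$ over $u\in\{-1,0,1\}^h$ is direct.*

*Proof.* Put $d=2k+j=3j+2h$. Define a bilinear form on $\mathcal P_d$ by making distinct monomials orthogonal and setting
$$\langle y^\alpha,y^\alpha\rangle=\frac{\alpha!\,(d-|\alpha|)!}{d!}.$$
The multinomial theorem gives $\langle(1+u\cdot y)^d,\varphi\rangle=\varphi(u)$ for all $\varphi\in\mathcal P_d$ and $u\in\mathbb R^h$. Differentiating in $u$ shows that
$$y^\kappa(1+u\cdot y)^{d-|\kappa|} \tag{6}$$
represents a nonzero multiple of the functional $\varphi\mapsto\varphi^{(\kappa)}(u)$, the partial derivative of multi-order $\kappa$ at $u$.

For $|\kappa|\le j$, the polynomials (6) lie in $M_u$, and there are $\dim M_u$ of them. It thus suffices to show that the functionals $\varphi^{(\kappa)}(u)$, with $|\kappa|\le j$ and $u\in\{-1,0,1\}^h$, are linearly independent on $\mathcal P_d$.

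In one variable, let $\xi_0,\xi_1,\dots$ be the periodic sequence $-1,0,1,-1,0,1,\dots$. Put $N_i(x)=\prod_{l<i}(x-\xi_l)$, and let $D_i$ take the derivative of order $\lfloor i/3\rfloor$ at $\xi_i$. Counting the multiplicity of the root $\xi_i$ gives
$$D_iN_i\ne0,\qquad D_iN_{i'}=0\quad\text{for }i'>i.$$
Take tensor products over the multi-indices $(i_1,\dots,i_h)$ with $\sum_l\lfloor i_l/3\rfloor\le j$. The products of the $D_i$ are exactly our functionals. The products of the $N_i$ have degree at most $3j+2h=d$. The matrix pairing the two families is triangular with nonzero diagonal, which proves independence. ∎

### 3.2 Choosing the Nodes

Two operations enlarge an example. Placing copies on disjoint consecutive ranges of nodes adds their excesses. Replacing each $R_e$ by a direct sum of identical copies multiplies both diagrams, and hence the excess, by the number of copies. Isolated nodes and unused channels can be added freely.

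*Proof of Theorem 2(i).* For an integer $r\ge1$, set
$$h=22r,\qquad j=25h,\qquad k=26h,\qquad U=\{-1,0,1\}^h .$$
Let $S\subset\{0,1,2,3\}^h$ consist of the vectors in which the four symbols occur $3r,8r,8r,3r$ times. Lemmas 2 and 3 give a graph with $N_r=2|S|$ nodes and $F_r=2\binom{52h}{h}$ channels. Its edges are fully critical, of rank $\binom{26h}{h}$. Standard multinomial bounds give
$$N_r\le2\Big(\frac{22^{22}}{3^6\,8^{16}}\Big)^r\le2\cdot2^{40.6r},\qquad F_r\le2(52e)^{22r}\le2^{160r}. \tag{7}$$

To bound the degrees, fix $a\in S$. Consider all $b$ for which the number of coordinates with each pair of symbols $(a_i,b_i)$ is given by
$$r\begin{pmatrix}1&2&0&0\\2&3&3&0\\0&3&3&2\\0&0&2&1\end{pmatrix}.$$
Every such $b$ lies in $S$ and has $b-a\in U$. By Stirling's formula, their number is
$$\Delta=\left[\binom{3r}{r}\binom{8r}{2r,3r,3r}\right]^2=\Big(\frac{2^{40}}{3^6}\Big)^r2^{-O(\log r)}\ge2^{30.49r-O(\log r)}.$$
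The ratio of channels to edge rank is controlled by
$$\frac{\binom{52h}{h}}{\binom{26h}{h}}=2^h\prod_{i=0}^{h-1}\Big(1+\frac{i}{52h-2i}\Big)\le2^he^{h/100}\le2^{22.32r}.$$
Consequently,
$$\frac{\sum_e\rho_e}{N_rF_r}\ge\frac{\Delta}{4\cdot2^{22.32r}}\ge2^{8.17r-O(\log r)}.$$
By Lemma 1, there is a constant $r_0$ such that, for $r\ge r_0$, some subgraph has excess at least $2^{8.15r}N_rF_r$.

Given $n\ge2$ and $F$, take the largest integer $r\ge0$ with $2\cdot2^{40.6r}\le n$ and $2^{160r}\le F$. Maximality gives
$$\min\{n^{1/5},F^{1/20}\}=O(2^{8.12r}).$$
If $r\ge r_0$, use $\lfloor n/N_r\rfloor$ copies of the graph and $\lfloor F/F_r\rfloor$ copies of its channels. Both numbers are positive by (7), and the excess is at least $\frac14Fn\,2^{8.15r}$. If $r<r_0$, the minimum is bounded by a constant, and Theorem 1 gives the claim for large $n$. ∎

*Proof of Theorem 2(ii).* Fix an integer $C\ge10$ with $(C/4)^2\ge(3C)^{2-\varepsilon}$. Take $j=0$, $h=Ck$ and $S=\{0,1\}^h$. Let $U$ consist of the vectors in $\{0,1\}^h$ with exactly $2k$ ones. For $u,u'\in U$, the monomial $y^u$ occurs in $(1+u'\cdot y)^{2k}$ exactly when $u=u'$. So Lemma 2 applies, and all edges have rank one.

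The graph has $N=2^{h+1}$ nodes and $2\binom{h+k}{k}\le2(3C)^k$ channels. Its number of edges is
$$\binom{h}{2k}2^{h-2k}\ge2^h(C/4)^{2k}\ge\tfrac12N(3C)^{(2-\varepsilon)k}.$$
For large $k$, Lemma 1 gives a subgraph with excess at least $\frac1{16}N(3C)^{(2-\varepsilon)k}$.

Given a large $F$, take the largest $k$ with $2(3C)^k\le F$. Then $(3C)^k\ge F/(6C)$ and $N\le F^C$. With $\delta=1/C$ we have $N\le n$, and $\lfloor n/N\rfloor$ copies give the claim. ∎

### 3.3 An Upper Bound for Arbitrary Matrices

*Proof of Theorem 2(iii).* Put $L=\lceil\sqrt n\rceil$, and split the nodes into at most $L$ consecutive blocks of size at most $L$. We bound the total critical rank of the edges whose upper endpoint lies in a given block $J$. Edges inside $J$ contribute at most $F|J|^2$.

For $a<\min J$ and $b\in J$, let $\mathcal C(a,b)$ be the space of chains supported on edges $a'b'$ with $a\le a'<\min J\le b'\le b$. Define
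$$S(a,b)=\sum_{b'\in J,\ b'\le b}R_{ab'},\qquad K(a,b)=\{\partial z:z\in\mathcal C(a,b),\ \partial z\text{ is supported on }J\}.$$
These spaces are zero when their index ranges are empty. We claim that
$$c_{ab}\le\dim\frac{S(a,b)}{S(a,b-1)}+\dim\frac{K(a,b)}{K(a+1,b)}. \tag{8}$$

The first term is the codimension of $R'=R_{ab}\cap S(a,b-1)$ in $R_{ab}$. For $x\in R'$, choose a decomposition $x=\sum_{b'\in J,\,b'<b}x_{b'}$ with $x_{b'}\in R_{ab'}$, depending linearly on $x$. Let $z(x)$ be the chain with value $x$ on $ab$ and value $-x_{b'}$ on each $ab'$. Its boundary vanishes at $a$, so $\partial z(x)\in K(a,b)$.

The vectors $x$ with $\partial z(x)\in K(a+1,b)$ form a subspace of $R'$ whose codimension is at most the second term of (8). For such an $x$, subtract from $z(x)$ a chain in $\mathcal C(a+1,b)$ with the same boundary. The result is a cycle in $Z[a,b]$ with value $x$ on $ab$. This proves (8).

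For fixed $a$, the first terms in (8) telescope over $b$ to at most $F$. For fixed $b$, the second terms telescope over $a$ to at most $F|J|$. So the block contributes at most $Fn+2F|J|^2$ in all. Summing over blocks gives $\sum_ec_e\le3FnL$, and Lemma 1 finishes the proof. ∎

## 4 CHANNEL-WISE REWEIGHTING

Diagonal matrices do not mix channels, so the problem becomes one about ordinary graphs. Call a graph $H$ on $\{1,\dots,n\}$ *taut* if every edge $ab$ is a bridge of $H[a,b]$.

**Proposition 1.** *For $n\ge2$, the maximum number of edges in a taut graph is $n\log n-\frac12n\log\log n+O(n)$.*

The proof is in the Supplement. It rests on the fact that a bridge joins two disjoint components, so one of its endpoints sees its component at least double. Theorem 2 shows that this argument cannot extend to general matrices.

*Proof of Theorem 1.* Let $G_i$ contain the edges whose $i$-th diagonal entry is nonzero. The cycle space of each window is the direct sum of the cycle spaces of the corresponding windows of the $G_i$. Hence $c_{ab}$ is the number of channels $i$ for which $ab$ is a bridge of $G_i[a,b]$. For fixed $i$, these edges form a taut graph. Lemma 1 and Proposition 1 give the upper bound.

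Conversely, put identity matrices on a largest taut graph $H$. If $ab$ is an edge, no simple cycle of $H[a,b]$ contains both $a$ and $b$, because $ab$ is a bridge there. Simple cycles span the cycle space in each channel, so $m_{ab}=0$ by (2). Every point of the diagram therefore counts toward the excess, which is at least $F(|E(H)|-n)$. ∎

## 5 WHAT PERSISTENCE IMAGES RETAIN

The excess counts exact disagreements between two diagrams. We now bound the total distance that points must move to remove those disagreements. The filter function is again arbitrary.

*Proof of Theorem 3.* Choose a basis of each $R_e$ and call its elements *wires*. A wire $w$ on $ab$ has interval $[f(a),f(b)]$, of length $|w|$. These intervals form $\mathrm{Ed}$. Let $T$ be any set of wires whose boundaries form a basis of $\operatorname{im}\partial$. Restriction to the wires outside $T$ is then an isomorphism from $Z$ onto the corresponding coordinate space.

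Let $z_1,z_2,\dots$ be the adapted basis defining $\mathrm{Dg}$, with intervals $I_1,I_2,\dots$. Its matrix in the coordinates outside $T$ is invertible. A nonzero term of the determinant gives a bijection $i\mapsto w_i$ onto those wires such that $z_i$ uses $w_i$. The interval of $w_i$ lies in $I_i$, so matching the two costs $|I_i|-|w_i|$. Matching the wires of $T$ to the diagonal gives
$$W_1(\mathrm{Dg},\mathrm{Ed})\le\sum_i|I_i|-\sum_w|w|+2\sum_{w\in T}|w|. \tag{9}$$

Let $x$ be a real number that is not a value of $f$. A cycle that vanishes on all wires crossing $x$ splits into a cycle below $x$ and a cycle above $x$. By (1), the number of intervals $I_i$ containing $x$ is
$$\dim Z-\dim Z[-\infty,x]-\dim Z[x,\infty],$$
and this is therefore at most the number of wires crossing $x$. Integrating over $x$ gives $\sum_i|I_i|\le\sum_w|w|$.

So (9) is at most $2\sum_{w\in T}|w|$. In general $|T|\le Fn$. For the ordinary diagram, $T$ can be any maximal spanning forest. ∎

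Fix a Gaussian kernel and a continuous, piecewise differentiable weight function that is bounded, has bounded gradient, and vanishes at zero persistence. The persistence image is then Lipschitz in $W_1$ (Adams et al., 2017, Theorem 5). For filter values in $[0,1]$, the image of $\mathrm{Dg}$ thus differs by $O(Fn)$ from the image of $\mathrm{Ed}$, which is a sum of one term per edge. For the ordinary diagram of a connected neighborhood with a geodesic filter, the difference is at most a constant times the length of a minimum spanning tree.

## 6 CONCLUSION

Matrix reweighting has a mathematical meaning that extended persistence detects. With polynomially many channels, singular matrices can create polynomially more points away from the edges than any channel-wise reweighting can. A stable summary such as the persistence image still differs from a sum over edges by only $O(Fn)$.

We have not determined the exponent for matrices, which lies between $6/5$ and $3/2$ when $F\ge n^4$. Our matrix constructions also need a growing number of channels. Whether the excess is $n^{1+o(1)}$ for every fixed $F\ge2$ remains open.

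## References

H. Adams et al. Persistence images: a stable vector representation of persistent homology. *Journal of Machine Learning Research*, 18, 2017.

P. K. Agarwal, H. Edelsbrunner, J. Harer, and Y. Wang. Extreme elevation on a 2-manifold. *Discrete & Computational Geometry*, 36, 2006.

L. Babai, A. Gál, P. G. Kimmel, and S. V. Lokam. Communication complexity of simultaneous messages. *SIAM Journal on Computing*, 33, 2003.

C. Bodnar, F. Di Giovanni, B. Chamberlain, P. Liò, and M. Bronstein. Neural sheaf diffusion. *Advances in Neural Information Processing Systems*, 2022.

B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan. Private information retrieval. *Journal of the ACM*, 45, 1998.

D. Cohen-Steiner, H. Edelsbrunner, and J. Harer. Extending persistence using Poincaré and Lefschetz duality. *Foundations of Computational Mathematics*, 9, 2009.

J. Curry. *Sheaves, Cosheaves and Applications*. PhD thesis, University of Pennsylvania, 2014.

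J. Emsalem and A. Iarrobino. Inverse system of a symbolic power, I. *Journal of Algebra*, 174, 1995.

S. Even and B. Monien. On the number of rounds necessary to disseminate information. *Symposium on Parallel Algorithms and Architectures*, 1989.

D. Ginat, D. D. Sleator, and R. E. Tarjan. A tight amortized bound for path reversal. *Information Processing Letters*, 31, 1989.

E. Győri, D. Korándi, A. Methuku, I. Tomon, C. Tompkins, and M. Vizer. On the Turán number of some ordered even cycles. *European Journal of Combinatorics*, 73, 2018.

J. Hansen. Expansion in matrix-weighted graphs. *Linear Algebra and its Applications*, 630, 2021.

J. Hansen and T. Gebhart. Sheaf neural networks. *NeurIPS Workshop on Topological Data Analysis and Beyond*, 2020.

J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *Symposium on Theory of Computing*, 2000.

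S. Kopparty, S. Saraf, and S. Yekhanin. High-rate codes with sublinear-time decoding. *Journal of the ACM*, 61, 2014.

Y. Luo, D. Morozov, and L. Scoccola. Computing Betti tables and minimal presentations of zero-dimensional persistent homology. arXiv:2410.22242, 2024.

J. Pach and G. Tardos. Forbidden paths and cycles in ordered graphs and matrices. *Israel Journal of Mathematics*, 155, 2006.

P. Pudlák, V. Rödl, and J. Sgall. Boolean circuits, tensor ranks, and communication complexity. *SIAM Journal on Computing*, 26, 1997.

F. Russold. Persistent sheaf cohomology. arXiv preprint, 2022.

G. Tardos. On 0–1 matrices and small excluded submatrices. *Journal of Combinatorial Theory, Series A*, 111, 2005.

D. Woodruff and S. Yekhanin. A geometric approach to information-theoretic private information retrieval. *SIAM Journal on Computing*, 37, 2007.

Z. Yan, T. Ma, L. Gao, Z. Tang, Y. Wang, and C. Chen. Neural approximation of graph topological features. *Advances in Neural Information Processing Systems*, 2022.

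Z. Yan, Q. Zhao, Z. Ye, T. Ma, L. Gao, Z. Tang, Y. Wang, and C. Chen. Enhancing graph representation learning with localized topological features. *Journal of Machine Learning Research*, 26, 2025.

Q. Zhao, Z. Ye, C. Chen, and Y. Wang. Persistence enhanced graph neural network. *International Conference on Artificial Intelligence and Statistics*, PMLR 108, 2020.

## SUPPLEMENT: PROOF OF PROPOSITION 1

### A Upper Bound

Let $H$ be taut. Split each node $v$ into two copies $v^+,v^-$, and replace each edge $ab$ by $a^+b^-$. Let $M$ be a maximum matching of this bipartite graph, and write $|M|=n-P$. In $H$, the edges of $M$ form $P\ge1$ disjoint increasing paths covering all nodes, where a single node counts as a path. By König's theorem, the bipartite graph has a vertex cover $Q$ of size $n-P$.

**Charging the Edges.** Let $s^+(a,b)$ be the number of these paths that meet the component of $a$ in $H[a,b]$. Define $s^-(a,b)$ in the same way for the component of $b$. Both numbers lie in $[1,P]$. The first is nondecreasing in $b$, and the second is nonincreasing in $a$.

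Consider an edge $ab\notin M$. Each path meets $[a,b]$ in a possibly empty subpath that avoids this edge. Since $ab$ is a bridge, no path meets both the component of $a$ in $H[a,b-1]$ and the component of $b$ in $H[a+1,b]$. Thus
$$s^+(a,b)=s^-(a,b)\ge s^+(a,b-1)+s^-(a+1,b). \tag{10}$$
Charge
$$\log\frac{s^+(a,b)}{s^+(a,b-1)}\ \text{ to }a^+,\qquad\log\frac{s^-(a,b)}{s^-(a+1,b)}\ \text{ to }b^-.$$
By telescoping, each copy receives at most $\log P$ in total.

For each edge $e\notin M$, choose an endpoint in $Q$. Let $\alpha_e$ be the charge to that endpoint, and $\beta_e$ the charge to the other. Using (10) for the first inequality, we have
$$2^{-\alpha_e}+2^{-\beta_e}\le1,\qquad\sum_e\alpha_e\le(n-P)\log P,\qquad\sum_e(\alpha_e+\beta_e)\le2n\log P.$$

**Summing the Charges.** Put $\eta=P/n$ and $\theta=\frac12+\frac\eta4$. Gibbs' inequality and the standard bound $\mathsf H(\theta)\ge4\theta(1-\theta)$ for binary entropy give
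$$\theta\alpha_e+(1-\theta)\beta_e\ge\mathsf H(\theta)\ge1-\eta^2/4 .$$
If there are $m'$ edges outside $M$, summing gives
$$m'(1-\eta^2/4)\le(2\theta-1)\sum_e\alpha_e+(1-\theta)\sum_e(\alpha_e+\beta_e)\le n(1-\eta^2/2)\log P.$$
Since $1-\eta^2/2\le(1-\eta^2/4)^2$ and $\eta^2\log(1/\eta)$ is bounded,
$$\frac{m'}n\le\Big(1-\frac{\eta^2}4\Big)(\log n+\log\eta)\le\log n+\log\eta-\frac{\eta^2}4\log n+O(1).$$
With $x=\eta^2\log n$, the right side equals
$$\log n-\tfrac12\log\log n+\big(\tfrac12\log x-\tfrac x4\big)+O(1).$$
The bracket is bounded above for $x>0$. Adding the fewer than $n$ edges of $M$ proves the upper bound.

### B Lower Bound

We first build a graph on two layers, with little loss when their sizes differ slightly. We then stack layers of slowly varying size.

**Lemma 4.** *Let $1\le p\le q\le4p$ and $\nu\ge32$ be integers. There is a taut bipartite graph with parts $A$ before $B$, of sizes $p\nu$ and $q\nu$, whose number of edges is at least*
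$$\nu\sqrt{pq}\,\log\nu+p\nu\log p-9q\nu .$$

*Proof.* Each node has an integer position $\pi\in[0,p\nu)$. The part $A$ has one node at each position. The part $B$ consists of classes $B_0,\dots,B_{q-1}$, where $B_i$ has one node at each position congruent to $i$ modulo $p$. Order each part by position, breaking ties arbitrarily. The *slack* of an edge $ab$ is $\pi(a)-\pi(b)$.

**Short Edges.** For each power of two $\sigma\le p$, including 1, join each $a\in A$ with $\pi(a)\ge\sigma$ to the node of $B_0\cup\dots\cup B_{p-1}$ at position $\pi(a)-\sigma$. This gives at least $p\nu\log p-2p$ edges.

**Long Edges.** Let $\gamma>1$ solve $\gamma^{-p}+\gamma^{-q}=1$. Then $\gamma^{-p}\ge\frac12$, and so $\frac1{16}\le\gamma^{-q}\le\frac12$. The increasing sequence $\lambda_k=32p\gamma^k-p$ satisfies
$$\lambda_k\ge p\quad(k\ge-q),\qquad\lambda_{k-p}+\lambda_{k-q}=\lambda_k-p. \tag{11}$$
For $k\ge0$, let $\sigma_k$ be the integer in $(\lambda_k-p,\lambda_k]$ congruent to $k-(k\bmod q)$ modulo $p$. Note that $\sigma_k>30p$. Join each $a\in A$ with $\pi(a)\equiv k\pmod p$ and $\pi(a)\ge\sigma_k$ to the node of $B_{k\bmod q}$ at position $\pi(a)-\sigma_k$. Call $k$ the index of these edges.

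**Tautness.** Suppose an edge of slack $\sigma$ meets another edge at each end, with slacks $\sigma',\sigma''\le\sigma$. We claim that
$$\sigma'+\sigma''\le\sigma. \tag{12}$$
If the middle edge is short, the other two slacks are smaller powers of two, and (12) follows.

Suppose it has index $k$. Every other long edge at its endpoint in $A$ has an index $k'\ne k$ congruent to $k$ modulo $p$. If $k'>k$, then (11) gives $\sigma_{k'}>\lambda_{k'-p}\ge\sigma_k$, which is excluded. So the adjacent edge there is short or has index at most $k-p$. In either case its slack is at most $\lambda_{k-p}$. In the same way, the adjacent slack at the endpoint in $B$ is at most $\lambda_{k-q}$. Now (11) gives (12).

All slacks are positive. Hence, in the window of any edge, every node of $A$ has a larger position than every node of $B$. Suppose such a window contains a simple cycle. Take an edge $ab$ of largest slack $\sigma$ on the cycle, and let its neighbors $ab'$ and $a'b$ on the cycle have slacks $\sigma'$ and $\sigma''$. Then
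$$\sigma'+\sigma''-\sigma=\pi(a')-\pi(b')>0,$$
contradicting (12). So the window of every edge is a forest, and the graph is taut.

**Counting.** The function $\log x\,\log(1-x)$ has maximum 1 on $(0,1)$. Indeed, it is symmetric about $\frac12$, and its derivative has the sign of $(1-x)\ln(1-x)-x\ln x$. This last expression is concave on $[0,\frac12]$ and vanishes at both ends. Taking $x=\gamma^{-p}$ gives $1/\log\gamma\ge\sqrt{pq}$.

There are at least $\nu-\lceil\sigma_k/p\rceil\ge\nu-32\gamma^k$ edges of index $k$. At least $\sqrt{pq}(\log\nu-5)$ indices satisfy $32\gamma^k\le\nu$. Over these indices,
$$\sum_k32\gamma^k\le\frac{\nu}{1-\gamma^{-1}}\le\frac{\nu}{1-2^{-1/q}}\le2q\nu .$$
Thus there are at least $\nu\sqrt{pq}\log\nu-7q\nu$ long edges. Adding the short edges proves the lemma. ∎

**Stacking the Layers.** It suffices to treat large $n$. Put
$$T=\lceil\sqrt{\log n}\rceil,\qquad W=\frac{2T^3+T}{3},\qquad\nu=\lfloor n/W\rfloor .$$
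Take consecutive layers of sizes
$$\nu\cdot1^2,\ \nu\cdot2^2,\ \dots,\ \nu T^2,\ \dots,\ \nu\cdot2^2,\ \nu\cdot1^2 .$$
They contain $\nu W$ nodes, and the remaining nodes are left isolated. Between neighboring layers, place the graph of Lemma 4 with $p=s^2$ and $q=(s+1)^2$, reversing its order on the decreasing side. The window of an edge meets only its own two layers, so the union is taut.

We have
$$2\sum_{s<T}s(s+1)=W-T,\qquad2\sum_{s<T}s^2\log(s^2)=2W\log T-O(T^3).$$
The number of edges is therefore at least
$$\nu W\log(\nu T^2)-\nu T\log\nu-O(\nu T^3).$$
Finally, $\log\nu\le T^2$, $\nu W=n-O(T^3)$ and $\nu T^2=\Theta(n/T)$. The count is thus at least
$$n\log(n/T)-O(n)=n\log n-\tfrac12n\log\log n-O(n).$$
This completes the proof of Proposition 1. ∎
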